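# The Fair Choquet One-to-one Assignment Problem: A Complexity Dichotomy for Sparse Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the assignment of n objects to n agents when utilities are aggregated by a Choquet integral with a convex capacity. This criterion generalizes the fair ordered weighted average, and Lesca, Minoux and Perny asked for its polynomial cases. We introduce a parameter of the capacity, its *depth*. Consider any class of strictly monotone convex capacities whose integer values and number of non-zero Möbius masses are polynomially bounded. Under a non-uniform Exponential Time Hypothesis, the problem with unary utilities is solvable in randomized polynomial time if and only if the class has bounded depth. With binary utilities, the same condition characterizes the existence of a fully polynomial randomized approximation scheme.

**Keywords** Assignment problem · Fairness · Choquet integral · Möbius transform · Complexity dichotomy

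## 1 Introduction

An ordered weighted average (OWA) expresses fairness by giving more weight to the less satisfied agents. Since it treats agents anonymously, it cannot express fairness within a household, a team or a protected group. The Choquet integral is the standard model that can. We ask which of these richer criteria can be optimized efficiently over assignments.

Let $N=\{1,\dots,n\}$ be a set of agents and $O$ a set of $n$ objects. A non-negative integer $U_{io}$ gives the utility of object $o$ for agent $i$. An assignment is a bijection $\pi:N\to O$, and its utility vector is defined by $u_i(\pi)=U_{i\pi(i)}$.

A *capacity* is a non-decreasing function $v:2^N\to\mathbb Z$ with $v(\emptyset)=0<v(N)$. We use integer values rather than normalizing $v(N)$ to 1. The capacity is *strict* if $v(S)<v(S')$ whenever $S\subsetneq S'$. It is *convex* if $v(S\cup S')+v(S\cap S')\ge v(S)+v(S')$ for all $S,S'$. Its *Möbius masses* are the unique numbers $\mu(e)$ such that $v(S)=\sum_{e\subseteq S}\mu(e)$. Sets of non-zero mass are called *focal*, and $m$ denotes their number. Masses may be negative.

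Writing $S_t(u)=\{i:u_i\ge t\}$, the Choquet integral of a non-negative integer vector $u$ is

$$C_v(u)=\sum_{t\ge1}v(S_t(u))=\sum_{e\neq\emptyset}\mu(e)\min_{i\in e}u_i. \tag{1}$$

Convexity of $v$ makes $C_v$ concave [14], so that balanced vectors are favored. Strictness means that every Pareto improvement increases $C_v$. Fair OWAs correspond to the convex capacities that depend only on $|S|$.

For example, take two households $\{1,2\}$ and $\{3,4\}$, with

$$C_v(u)=\sum_i u_i+2\min(u_1,u_2)+2\min(u_3,u_4),\qquad U=\begin{pmatrix}9&4&0&1\\5&1&2&0\\0&2&8&5\\1&0&4&2\end{pmatrix}. \tag{2}$$

The max-sum assignment gives $(9,1,8,2)$, of Choquet value 26. The optimal assignment gives $(4,5,5,4)$, of value 34.

The difficulty of the problem turns out to depend on the following quantity. Let a coalition grow in stages, and require that each stage bring in at least $\log n$ agents who interact with another agent of the same stage. The *depth* $d(v)$ is the largest possible number of stages (Definition 1). We prove three results.

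- For every convex capacity given by its masses, and given a bound $r\ge d(v)$, a randomized algorithm finds an optimal assignment in time $(m\,n^{\log(r+2)})^{O(r+1)}$ times a pseudo-polynomial factor.
- Every strict convex capacity can encode Independent Set on graphs with $\Omega(\min(d(v),\sqrt n)\log n)$ edges.
- For strict convex capacities with $m$ and $v(N)$ polynomial in $n$, and unary utilities, bounded depth is therefore the exact frontier of randomized polynomial time, under a non-uniform Exponential Time Hypothesis (ETH). If focal sets also have bounded size, the optimal exponent is proportional to the depth, up to depth $\sqrt n$.

Section 2 reviews earlier work and defines the depth. Section 3 proves the lower bound. Section 4 presents the algorithm and derives the dichotomy. Section 5 lists the remaining questions.

## 2 The fair Choquet assignment problem

The decision version of our problem is the following.

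> FAIR CHOQUET ASSIGNMENT (FCA)
> INSTANCE: A convex capacity $v$, given by its non-zero masses, a utility matrix $U$ and an integer $Q$.
> QUESTION: Is there an assignment $\pi$ with $C_v(u(\pi))\ge Q$?

Polynomial algorithms are classical for the sum [11] and for a combination of the sum and the minimum [16]. Lesca, Minoux and Perny [13] proved that fair OWA assignment is NP-hard, using specially constructed exponential weights. They also solved it in time $O(n^{2k+3})$ for $k$ distinct weights, and they closed by asking for polynomial cases of the Choquet integral and of the weighted OWA [23]. Hastings, Oren and Reingold [9] gave a simpler proof of tractability for fixed $k$ and treated weights that are uniform on an interval of ranks.

For non-anonymous Choquet criteria, the literature offers linear formulations [12] and branch-and-bound methods [7], without polynomial guarantees on combinatorial domains. Berstein and Onn [1] optimize functions of a fixed number of linear objectives over assignments. Friemel et al. [6] study matchings with several bottleneck objectives. We know of no earlier classification in terms of the capacity.

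Throughout, $n\ge4$ and logarithms are binary. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$. For distinct $i,j\notin S$, put

$$\partial_iv(S)=v(S+i)-v(S),\qquad \partial_{ij}v(S)=\partial_iv(S+j)-\partial_iv(S).$$

Convexity is equivalent to the non-negativity of all $\partial_{ij}v(S)$.

For $A\subseteq B\subseteq N$, the *interaction graph* $G(A,B)$ has vertex set $B\setminus A$. Agents $i$ and $j$ are adjacent if $\partial_{ij}v(S)\ne0$ for some $S$ with $A\subseteq S\subseteq B-i-j$. Let $I(A,B)$ be its set of non-isolated vertices. Both can only grow when $A$ shrinks or $B$ grows.

**Definition 1** *Let $L\ge2$ be an integer. An $L$-chain of length $r$ is a sequence $A_0\subseteq\dots\subseteq A_r\subseteq N$ with $|I(A_{j-1},A_j)|\ge L$ for $1\le j\le r$. Let $d_L(A)$ be the largest length of an $L$-chain with $A\subseteq A_0$. The depth of $v$ is $d(v)=d_{\lceil\log n\rceil}(\emptyset)$.*

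For $S\subseteq N\setminus A$ we have

$$v(A\cup S)=\sum_{e\subseteq S}\mu_A(e),\qquad\text{where }\ \mu_A(e)=\sum_{f:\ f\setminus A=e}\mu(f). \tag{3}$$

Let $H_A$ be the family of sets $e\subseteq N\setminus A$ with $|e|\ge2$ and $\mu_A(e)\ne0$. It has at most $m$ members.

**Lemma 1** *Two agents are adjacent in $G(A,B)$ if and only if some $e\in H_A$ with $e\subseteq B$ contains both. In particular, $I(A,B)$ is the union of the members of $H_A$ contained in $B$.*

*Proof* By (3), $\partial_{ij}v(A\cup S)$ is the sum of $\mu_A(e)$ over $\{i,j\}\subseteq e\subseteq S+i+j$. This is a multilinear polynomial in the indicator vector of $S$. It vanishes on a Boolean cube exactly when all its coefficients on that cube vanish. □

Some examples illustrate the definition.

1. If only $k$ focal sets are not singletons, then $d(v)\le d_2(\emptyset)\le k$, since each step of a chain completes one of them. This covers $k$ overlapping protected groups of any size.
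2. Suppose every non-singleton focal set omits at most $c\log n$ agents. Then $d(v)\le c+1$, since the first step completes such a set. Here there may be polynomially many groups, and all agents may interact.
3. If the non-singleton focal sets are $h$ disjoint pairs, as in (2), the depth is bounded exactly when $h=O(\log n)$.
4. The classical Gini welfare function has $v(S)=|S|^2$ and depth $\lfloor n/\lceil\log n\rceil\rfloor$.

## 3 Complexity of the FCA problem

We reduce from the following problem. The capacity is prescribed, so the reduction may choose only the utilities.

> INDEPENDENT SET
> INSTANCE: A graph $\Gamma$ without isolated vertices and an integer $K\ge1$.
> QUESTION: Does $\Gamma$ have $K$ pairwise non-adjacent vertices?

### 3.1 Reduction from Independent Set to FCA

Fix a strict convex capacity $v$, with $n$ larger than a suitable absolute constant. Fix also a $\lceil\log n\rceil$-chain of length $r$, where $1\le r\le\sqrt n$. Put $V=v(N)$ and $\ell=\lfloor(\log n)/4\rfloor$, and let $\Gamma$ have at most $r\ell/3$ edges. We first shrink the steps of the chain.

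**Lemma 2** *If $|I(A,B)|\ge\ell$, there are sets $A\subseteq A'\subseteq B'\subseteq B$ such that $I(A',B')=B'\setminus A'$ and $\ell\le|B'\setminus A'|\le2\ell$.*

*Proof* Replace $B$ by $A\cup I(A,B)$. By Lemma 1, this preserves $I(A,B)$. Suppose that $|B\setminus A|\ge2\ell+1$, and let $x$ be a leaf of a spanning tree of a component of $G(A,B)$. Deleting $x$ isolates at most one vertex. Every edge avoiding $x$ belongs to $G(A+x,B)$ or to $G(A,B-x)$. Hence

$$|I(A+x,B)|+|I(A,B-x)|\ge2\ell-1.$$

One of the two terms is at least $\ell$, and we continue with that smaller interval. □

*Blocks.* Apply Lemma 2 to each step of the chain. Call the components of the resulting graphs *blocks*. Each block has between 2 and $2\ell$ agents, and together the blocks have between $r\ell$ and $2r\ell$ agents.

Partition $N$ into the blocks and singletons. Order these classes as $P_1,\dots,P_h$ so that each of the sets $A',B'$ obtained above is the union of an initial segment. For a class $P$, let $A_P$ be the union of the earlier classes, and put

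$$f_P(S)=v(A_P\cup S)-v(A_P)\qquad(S\subseteq P).$$

By Lemma 1 and (3), the restriction of $v$ to an interval $[A',B']$ is a sum of functions of its separate blocks. Therefore $f_P$ has a connected interaction graph for every block $P$.

For a singleton class $\{a\}$, put $c_a=f_{\{a\}}(\{a\})$. Strictness gives $1\le c_a\le V$. For an agent $i$ of a block $P$, let $p_i\in[0,V]$ be its Shapley value in $f_P$, that is, its average marginal contribution over all orders of $P$.

*Labelings.* Distribute the edges of $\Gamma$ among the blocks, giving at most $\lfloor|P|/2\rfloor$ edges to block $P$. This is possible because $\lfloor|P|/2\rfloor\ge|P|/3$. For each edge, reserve two agents of its block to represent its two ends.

Arrange the representatives of each vertex of $\Gamma$ in a cyclic order $i\mapsto i^+$, and call one of them its *leader*. For a block agent representing no vertex, set $i^+=i$.

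A *labeling* of a block gives each of its agents a label 0 or 1. The two representatives reserved for an edge may not both receive 1, and agents representing no vertex receive 0. A block has at most $3^\ell$ labelings, which we number $\lambda=0,1,\dots$. Let $\beta_i(\lambda)$ be the label of $i$ in labeling $\lambda$. Put $\gamma_i(\lambda)=\beta_i(\lambda)$ if $i$ is a leader, and $\gamma_i(\lambda)=0$ otherwise.

*Objects and utilities.* For each block agent $i$, create an object $o_i$. For each labeling $\lambda$ of its block, create an object $o_{i\lambda}$ and reserve a singleton agent $a_{i\lambda}$. There are enough agents, since $2r\ell(1+3^\ell)\le n^{0.9}\log n\le n$. Each remaining agent receives a private object. Set

$$R=nV,\qquad T=4^\ell nR,\qquad W=3^\ell TV+R,\qquad D=nWV+1.$$

Table 1 lists the *allowed* pairs, each with an *offset* in $[0,W]$. An allowed pair whose agent lies in $P_j$ has utility $D+(h-j)W$ plus its offset. All other pairs have utility 0.

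**Table 1** Allowed pairs and their offsets

| Agent | Object | Offset |
|---|---|---|
| block agent $i$ | $o_{i\lambda}$ | $T\lambda$ |
| $a=a_{i\lambda}$ | $o_{i\lambda}$ | $W$ |
| $a=a_{i\lambda}$ | $o_i$ if $\beta_i(\lambda)=0$, otherwise $o_{i^+}$ | $W-\lceil (Tp_i\lambda+R(1-\gamma_i(\lambda)))/c_a\rceil$ |
| any other agent | its private object | $0$ |

### 3.2 Preliminary results

The next lemma, a quantitative form of a property of convex games [22], shows that a block rewards agreement among its agents.

**Lemma 3** *Let $P$ be a block and $z$ a non-negative integer vector indexed by $P$. The number $\Delta_P(z)=\sum_{i\in P}p_iz_i-C_{f_P}(z)$ is zero if $z$ is constant, and at least $4^{-\ell}$ otherwise.*

*Proof* Write $f=f_P$ and $p(S)=\sum_{i\in S}p_i$. Then $\Delta_P(z)=\sum_{t\ge1}\big(p(S_t(z))-f(S_t(z))\big)$ and $p(P)=f(P)$. It suffices to prove that $p(S)-f(S)\ge4^{-\ell}$ for $\emptyset\ne S\subsetneq P$.

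By convexity, in every order the marginal contributions of the members of $S$ sum to at least $f(S)$. When $S$ comes last, the excess is $f(P)-f(P\setminus S)-f(S)$. Given orders of $S$ and of $P\setminus S$, this excess telescopes into non-negative second differences $\partial_{ij}f$, with $i\in S$ and $j\notin S$. Any specified difference of this kind occurs for suitable orders, and by connectivity one of them is positive. The excess is thus a positive integer. Finally, $S$ comes last with probability at least $2^{-|P|}\ge4^{-\ell}$. □

Call an assignment *allowed* if it uses only allowed pairs. Each block agent $i$ then receives some object $o_{i\lambda_i}$. We write $\lambda_P=(\lambda_i)_{i\in P}$.

**Lemma 4** *A choice $(\lambda_i)$ arises from an allowed assignment if and only if all representatives of each vertex have the same label $\beta_i(\lambda_i)$. If $J$ is the set of vertices labeled 1, the value of this assignment is*

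$$C^*-T\sum_{\text{blocks }P}\Delta_P(\lambda_P)+R|J|-\zeta, \tag{4}$$

*where $0\le\zeta<R$ and the integer $C^*$ does not depend on the assignment. Every optimal assignment is allowed.*

*Proof* For $\lambda\ne\lambda_i$, object $o_{i\lambda}$ must go to $a_{i\lambda}$. Agent $a_{i\lambda_i}$ takes $o_i$ or $o_{i^+}$, according to the label of $i$. Around a cycle of representatives, these objects are distinct exactly when the labels agree. This proves the first claim.

Let $z$ be the vector of offsets. For $1\le t\le W$, the agents with utility at least $D+(h-j)W+t$ are those of $A_{P_j}$, together with those of $P_j$ whose offset is at least $t$. By (1), the value is a constant plus $\sum_PC_{f_P}(z_P)$, the sum being over all classes.

A block contributes $T\,C_{f_P}(\lambda_P)$ and a singleton $a$ contributes $c_az_a$. Relative to the offset $W$, agent $a_{i\lambda_i}$ therefore causes a loss of $Tp_i\lambda_i+R(1-\gamma_i(\lambda_i))$, plus a rounding error in $[0,V)$. Summing gives (4).

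Allowed assignments exist, since all labels may be 0, and they have value at least $DV$. Any other assignment gives some agent utility 0. By strictness, its value is at most $D(V-1)+nWV<DV$. □

### 3.3 The lower bound

**Theorem 1** *Let $v$ be a strict convex capacity on sufficiently many agents, given by a value oracle together with a $\lceil\log n\rceil$-chain of length $r\le\sqrt n$. Every instance of Independent Set with at most $r\lfloor(\log n)/4\rfloor/3$ edges can be transformed into an equivalent FCA question with capacity $v$ and utilities $O(n^4v(N)^3)$. The transformation takes time polynomial in $n$ and $\log v(N)$.*

*Proof* Take $Q=C^*+R(K-1)+1$. An independent set $J$ with $|J|\ge K$ defines one labeling for each block. By Lemmas 3 and 4, the resulting assignment has value at least $Q$.

Conversely, suppose that an optimal assignment has value at least $Q$. It is allowed. If some $\lambda_P$ were not constant, (4) would be at most $C^*-nR+nR<Q$. Hence the agents of each block choose the same labeling, so $J$ is independent. Then (4) gives $|J|\ge K$.

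By convexity, an agent $i\in B\setminus A$ belongs to $I(A,B)$ exactly when $\partial_iv(A)<\partial_iv(B-i)$. Lemma 2 can thus be carried out with the oracle by trying every $x$. The resulting intervals contain at most $4^\ell\le\sqrt n$ sets, so blocks and Shapley values can be computed by enumeration. The utilities are at most $D+nW=O(n^4V^3)$. □

For instance, the problem is strongly NP-hard for the classical Gini function, where $r=\lfloor\sqrt n\rfloor$ is available.

To treat arbitrary classes, which may be non-computable or omit most values of $n$, we use the following non-uniform form of ETH [10].

**Hypothesis (H)** *There is $\delta>0$ such that, for all sufficiently large $s$, no Boolean circuit of size $2^{\delta s}$ decides 3SAT on formulas with at most $s$ clauses.*

The standard reduction through formulas with boundedly many occurrences of each variable has linear size. Hence (H) implies the same statement, with another $\delta$, for Independent Set with at most $s$ edges.

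Call a class $\mathcal V$ of capacities *polynomially bounded* if, for some constant $a$, all its members satisfy $m\le n^a$ and $v(N)\le n^a$.

**Corollary 1** *Assume (H), and let $\mathcal V$ be a polynomially bounded class of strict convex capacities. For every randomized algorithm solving FCA on $\mathcal V$, there is $c>0$ with the following property. For each $v\in\mathcal V$ of sufficiently large depth, the algorithm needs time $n^{c\min(d(v),\sqrt n)}$ on some instance with capacity $v$ and polynomially bounded utilities.*

*Proof* Let $r=\min(d(v),\lfloor\sqrt n\rfloor)$, and let $\tau$ be the worst running time on the instances of Theorem 1. Hard-wire $v$ and the chain, amplify the success probability and fix the random bits. We obtain a circuit of size $(n\tau)^{O(1)}$ for Independent Set with $\Omega(r\log n)$ edges. By (H), $n\tau\ge n^{\Omega(r)}$. □

The usual randomized ETH suffices to exclude polynomial time if, for every $n$, a member of $\mathcal V$ and a chain of length $r(n)\to\infty$ can be generated in time polynomial in $n$. Indeed, for graphs with $s$ edges one can then take $n=2^{\lceil\delta s\rceil}$ with $\delta$ arbitrarily small.

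## 4 Fair Choquet assignment with capacities of bounded depth

In this section $v$ is convex. The algorithms do not require it to be strict.

### 4.1 A randomized algorithm solving the FCA problem

The algorithm of [13] guesses utility thresholds until the objective becomes additive. Here that could take $\log n$ guesses even at depth 1. We instead guess a few thresholds and a small set $Z$ of agents whose interactions are retained.

Let $b$ be a non-negative integer vector and let $Z\subseteq N$. For $u\ge b$, write $S_t=S_t(u)$ and $B_t=S_t(b)$, and define

$$\Phi_{b,Z}(u)=\sum_{t\ge1}\Big[v\big(B_t\cup(S_t\cap Z)\big)+\sum_{i\in S_t\setminus(B_t\cup Z)}\partial_iv(B_t)\Big]. \tag{5}$$

We shall see that $\Phi_{b,Z}\le C_v$, and that $\Phi_{b,Z}$ can be maximized in time exponential only in $|Z|$. The main task is to find a pair $(b,Z)$ for which equality holds at an optimal assignment. Enumerating all sets $Z$ of logarithmic size would not be polynomial, so Algorithm 1 samples them.

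**Algorithm 1: CHOQUET$(v,U,r,\varepsilon)$**

```
Data: masses of v, utilities U, an integer r ≥ d(v), ε ∈ (0,1)
Result: an assignment
L ← ⌈log n⌉
η ← (r+1)^(−1) · (4 m³ n² (4r+8)^L)^(−(r+1))
repeat ⌈3/η⌉ times
    A ← ∅;  Z ← ∅;  b ← 0;  draw s uniformly from {0,…,r}
    for j = 0,…,s do
        draw X ⊆ N∖A, taking each agent independently with probability 1/(r+2)
        Y ← I(A, A∪X);  abandon this trial if |Y| ≥ L
        Z ← Z ∪ Y
        if j < s then
            draw e uniformly from H_A;  abandon this trial if H_A = ∅
            draw θ uniformly from the n² entries of U
            b_i ← θ for all i ∈ Y∪e;  A ← A ∪ Y ∪ e
        end
    end
    maximize Φ_{b,Z}(u(π)) subject to u(π) ≥ b, within 1−ε (Lemma 9)
end
return the assignment of largest C_v found (any assignment if none was found)
```

*An illustrative example.* In instance (2), take $b=(4,4,0,0)$ and $Z=\{3,4\}$. For $u\ge b$,

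$$\Phi_{b,Z}(u)=u_1+u_2+8+u_3+u_4+2\min(u_3,u_4).$$

The threshold has made the first household additive, while the second keeps its interaction. At the optimal vector $(4,5,5,4)$, this expression has the correct value 34.

### 4.2 Correctness and complexity of Algorithm 1

The first lemma applies a standard marginal bound [18] at each utility level.

**Lemma 5** *For $u\ge b$ we have $\Phi_{b,Z}(u)\le C_v(u)$. Equality holds if $I(B_t,S_t)\subseteq Z$ for all $t\ge1$.*

*Proof* Starting from $B_t\cup(S_t\cap Z)$, add the other members of $S_t$ one at a time. By convexity, agent $i$ contributes at least $\partial_iv(B_t)$. This proves the inequality. Under the stated condition, every member of $H_{B_t}$ contained in $S_t$ lies in $Z$, by Lemma 1. Expansion (3) at $B_t$ then shows that the bracket in (5) equals $v(S_t)$. □

We next show that a longest chain can be chosen to involve few agents. This is where the number of masses matters.

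**Lemma 6** *If $d_L(A)=k$, there is an $L$-chain $F_0\subseteq\dots\subseteq F_k=N$ with $A\subseteq F_0$ and $|N\setminus F_0|\le k(L+1+\log m)$.*

*Proof* We use a fact from sparse interpolation (cf. [20]): a non-zero multilinear polynomial with at most $m$ monomials is non-zero at some Boolean point with at most $\log m$ zero coordinates. To prove it, write the polynomial as $g_0+xg_1$ and use induction on the number of variables. If $g_0+g_1\not\equiv0$, set $x=1$. Otherwise $g_0=-g_1$ is non-zero and has at most $m/2$ monomials, and we set $x=0$.

Take an $L$-chain $A_0\subseteq\dots\subseteq A_k$ with $A\subseteq A_0$. We construct sets $F_j\supseteq A_j$ downwards from $F_k=N$. Given $F_j$, we have $|I(A_{j-1},F_j)|\ge L$.

Let $i\in I(A_{j-1},F_j)$, and let $i'$ be a neighbor of $i$ in $G(A_{j-1},F_j)$. Choose a smallest set $E\subseteq (F_j\setminus A_{j-1})-i-i'$ such that

$$\partial_{ii'}v(S)\ne0\qquad\text{for }S=(F_j\setminus E)-i-i'.$$

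The polynomial in the proof of Lemma 1 has at most $m$ monomials, so $|E|\le\log m$. For $x\in E$, minimality gives $\partial_{ii'}v(S+x)=0$. Therefore

$$\partial_{ix}v(S+i')-\partial_{ix}v(S)=\partial_{ii'}v(S+x)-\partial_{ii'}v(S)\ne0,$$

and $x$ is adjacent to $i$ in $G(S,F_j)$. Thus $E_i=E+i+i'$ satisfies $I(F_j\setminus E_i,F_j)=E_i$.

By monotonicity of $I$, any union $E^*$ of such sets also satisfies $I(F_j\setminus E^*,F_j)=E^*$. Add sets $E_i$ until their union $E^*$ first has at least $L$ members. Then $|E^*|\le L+1+\log m$, and we put $F_{j-1}=F_j\setminus E^*\supseteq A_{j-1}$. □

Call $Y$ *flat for $A$* if it is a union of members of $H_A$, possibly empty, and $d_L(A\cup Y)=d_L(A)$. The central lemma says that flat sets are small and can be sampled. Its last step is random separation [4], as in probabilistic proofs of set-pair inequalities of Bollobás type [2].

**Lemma 7** *Let $r\ge d_L(A)$ and let $Y$ be flat for $A$. Then $|Y|<L$. If $X$ contains each agent of $N\setminus A$ independently with probability $1/(r+2)$, then*

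$$\Pr[I(A,A\cup X)=Y]\ge\frac1{4m^2(4r+8)^L}.$$

*Proof* Apply Lemma 6 to $A\cup Y$, and put $J=I(A,F_0)$. If $|J|\ge L$, placing $A$ before $F_0$ would give an $L$-chain of length $d_L(A)+1$. Hence $|J|<L$. By Lemma 1 we have $Y\subseteq J$, so $|Y|<L$.

Suppose that $X$ contains $Y$ and avoids both $N\setminus F_0$ and $J\setminus Y$. Every member of $H_A$ contained in $X$ then lies in $F_0$, hence in $J\cap X=Y$. Conversely, $Y$ is a union of members of $H_A$ contained in $X$. So $I(A,A\cup X)=Y$.

At most $(r+1)(L+1+\log m)$ agents must be avoided, and $(1-\frac1{r+2})^{r+1}\ge\frac14$. The event therefore has probability at least $(r+2)^{-L}\,4^{-(L+1+\log m)}$. □

**Lemma 8** *Let $u$ be the utility vector of an assignment. With probability at least $\eta$, a trial of Algorithm 1 produces a pair $(b,Z)$ with $b\le u$ and $\Phi_{b,Z}(u)=C_v(u)$.*

*Proof* We describe one successful sequence of draws. Let $A_0=\emptyset$. Given $A_j$, sort $H_{A_j}$ by non-increasing value of $\min_{i\in e}u_i$. Take the longest prefix of this list whose union is flat for $A_j$, and call that union $Y_j$. If the prefix is the whole list, stop and set $s=j$. Otherwise, let $e_j$ be the next member of the list, and put

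$$A_{j+1}=A_j\cup Y_j\cup e_j,\qquad\theta_j=\min_{i\in A_{j+1}}u_i.$$

Since $Y_j\cup e_j$ is not flat, $d_L(A_{j+1})<d_L(A_j)$. Hence $s\le r$. By Lemma 7, a trial draws $s$ and all the $Y_j,e_j,\theta_j$ with probability at least $\eta$.

Such a trial produces $Z=\bigcup_jY_j$, with $b_i=\theta_j$ on $A_{j+1}\setminus A_j$ and $b_i=0$ outside $A_s$. Clearly $b\le u$.

Fix $t\ge1$, and let $j$ be the largest index with $A_j\subseteq S_t$. The definition of the thresholds gives $B_t=A_j$. If $j<s$, then $Y_j\cup e_j\not\subseteq S_t$, and the sorting implies $\min_{i\in e_j}u_i<t$. Every member of $H_{A_j}$ contained in $S_t$ then belongs to the prefix. The same is trivially true if $j=s$. Thus $I(B_t,S_t)\subseteq Y_j\subseteq Z$, and Lemma 5 applies. □

It remains to maximize $\Phi_{b,Z}$. We combine the determinant method for matchings [17] with dynamic programming in an exterior algebra, a technique from parameterized algorithms [3, 5, 15].

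**Lemma 9** *Suppose that some assignment satisfies $u(\pi)\ge b$. With probability at least $1/2$, one can find such an assignment that maximizes $\Phi_{b,Z}$ within a factor $1-\varepsilon$. The time is $4^{|Z|}$ times a polynomial in the input length and $1/\varepsilon$.*

*Proof* Renumber the agents so that $Z=\{1,\dots,q\}$. Keep only the pairs $(i,o)$ with $U_{io}\ge b_i$. Fix an order of these pairs by non-increasing utility. For $Y\subseteq Z-i$, put

$$g(Y,i,o)=\sum_{t=b_i+1}^{U_{io}}\partial_iv(B_t\cup Y).$$

This non-negative integer is computable in polynomial time, since $B_t$ takes at most $n+1$ values.

Given $\pi$ and $i\in Z$, let $Y_i$ consist of the agents of $Z$ whose pairs in $\pi$ precede $(i,\pi(i))$. For $i\notin Z$, let $Y_i=\emptyset$. Each set $S_t\cap Z$ is an initial segment of the resulting order on $Z$. Telescoping in (5) therefore gives

$$\Phi_{b,Z}(u(\pi))=C_v(b)+\sum_{i\in N}g(Y_i,i,\pi(i)). \tag{6}$$

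*Rounding.* Let $g^*$ be the largest of the $n$ summands for a maximizer of (6). If $g^*=0$, every feasible assignment is a maximizer. Otherwise, by trying all powers of two up to $2v(N)\max U_{io}$, we may assume that we know $\Lambda$ with $g^*\le\Lambda<2g^*$. Put

$$\hat g=\big\lfloor 2n\min(g,\Lambda)/(\varepsilon\Lambda)\big\rfloor,\qquad \sigma(\pi)=\sum_i\hat g(Y_i,i,\pi(i)).$$

Then $\sigma\le2n^2/\varepsilon$, and maximizing $\sigma$ loses at most $\varepsilon\Lambda/2\le\varepsilon g^*$ in (6).

*A generating polynomial.* Summing over feasible assignments, define

$$\Psi(x,y)=\sum_\pi\operatorname{sgn}(\pi)\,y^{\sigma(\pi)}\prod_ix_{i\pi(i)}.$$

We show how to evaluate $\Psi$ at an integer point. Let $M$ be the $(n-q)\times n$ matrix with rows $i\notin Z$ and entries $x_{io}y^{\hat g(\emptyset,i,o)}$, with zeros for discarded pairs. Suppose the agents of $Z$ receive $o_1,\dots,o_q$. The signed sum over all completions is then the determinant of the matrix formed by the unit rows of $o_1,\dots,o_q$ followed by $M$. It vanishes if an object is repeated.

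If $M$ does not have full row rank, all these determinants vanish and $\Psi=0$. Otherwise, compute an invertible matrix $M'$ with $MM'=[\,0\ \ \mathrm{Id}\,]$. Let $\xi_o\in\mathbb Q^q$ consist of the first $q$ entries of row $o$ of $M'$. The determinant above equals $\det(\xi_{o_1},\dots,\xi_{o_q})/\det M'$.

For each $Y\subseteq Z$, maintain an element $\omega_Y$ of $\bigwedge^{|Y|}\mathbb Q^q$. Initially $\omega_\emptyset=1$ and the others are zero. Process the pairs $(i,o)$ with $i\in Z$ in the fixed order. For each of them and every $Y\subseteq Z-i$, perform

$$\omega_{Y+i}\leftarrow\omega_{Y+i}+(-1)^{|\{j\in Y:\,j>i\}|}\,x_{io}\,y^{\hat g(Y,i,o)}\;\omega_Y\wedge\xi_o.$$

Each choice of one pair per agent of $Z$ contributes exactly once to $\omega_Z$. It does so with the correct monomial and with the factor $\xi_{o_1}\wedge\dots\wedge\xi_{o_q}$. Hence $\Psi$ is the single coordinate of $\omega_Z$ divided by $\det M'$. The evaluation takes $4^qn^{O(1)}$ operations on rationals of length polynomial in $n/\varepsilon$ and the length of the point.

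*Recovering an assignment.* Distinct assignments have distinct monomials in $x$, so the degree of $\Psi$ in $y$ is $\max\sigma$. Draw the $x_{io}$ uniformly from $\{1,\dots,4n^3\}$ and interpolate in $y$. By the Schwartz–Zippel lemma [21], we obtain this degree except with probability at most $1/(4n^2)$.

Now examine the pairs in turn, and delete a pair whenever doing so preserves $\max\sigma$. The remaining pairs form a maximizer. With probability at least $1/2$, all of the at most $n^2+1$ degree computations are correct. □

**Theorem 2** *Let $v$ be a convex capacity given by its $m$ non-zero masses, and let an integer $r\ge d(v)$ be given. With probability at least $2/3$, Algorithm 1 returns an assignment of value at least $1-\varepsilon$ times the optimum. Its running time is*

$$\big(m\,n^{\log(r+2)}\big)^{O(r+1)}$$

*times a polynomial in the binary input length and $1/\varepsilon$. For $\varepsilon=1/(2+v(N)\max U_{io})$, such an assignment is optimal.*

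*Proof* Let $u^*$ be an optimal utility vector. By Lemmas 5, 8 and 9, each trial has probability at least $\eta/2$ of finding $\pi$ with

$$C_v(u(\pi))\ge\Phi_{b,Z}(u(\pi))\ge(1-\varepsilon)\Phi_{b,Z}(u^*)=(1-\varepsilon)C_v(u^*).$$

All trials fail with probability at most $\exp(-3/2)<1/3$. Every completed trial has $|Z|<(r+1)L$, so both $4^{|Z|}$ and $1/\eta$ are within the stated bound. The last claim holds because values are integers not exceeding $v(N)\max U_{io}$. □

**Remark 1** For $L=2$, flat sets are empty. The proof of Lemma 8 then gives $Z=\emptyset$, and (6) is a linear assignment objective. Enumerating the $e_j$ and $\theta_j$ solves FCA exactly and deterministically through $O((mn^2)^{d_2(\emptyset)})$ linear assignment problems, even with binary data.

**Remark 2** Both exact algorithms still apply if we add to $v$ a fixed number of functions $w(S)=\max(0,\sum_{i\in S}\alpha_i-c)$ with non-negative integer data. Indeed, as in [19],

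$$C_w(u)=\max_\theta\Big(\sum_i\alpha_i\min(u_i,\theta)-c\theta\Big),$$

where $\theta$ ranges over 0 and the entries of $U$. We enumerate $\theta$ and add $\alpha_i\min(U_{io},\theta)$ to $g(Y,i,o)$. This includes the polynomial case of [13], as well as weighted OWAs whose distortion function is convex with a fixed number of linear pieces.

### 4.3 The dichotomy

**Theorem 3** *Assume (H). For every polynomially bounded class $\mathcal V$ of strict convex capacities, the following are equivalent.*

1. *The depth is bounded on $\mathcal V$.*
2. *Maximizing $C_v$ over assignments, for $v\in\mathcal V$ and binary utilities, has a fully polynomial randomized approximation scheme.*
3. *FCA, for $v\in\mathcal V$ and unary utilities, is solvable in randomized polynomial time.*

*Proof* Theorem 2 with $r=\max_{v\in\mathcal V}d(v)$ shows that 1 implies 2. The choice of $\varepsilon$ in that theorem shows that 2 implies 3. If the depth is unbounded, so is $\min(d(v),\sqrt n)$, because $d(v)\le n$. Corollary 1 then excludes 3. □

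For example, with $h$ two-person households weighted as in (2) and all other agents additive, the problem is tractable exactly when $h=O(\log n)$. The criteria of Example 2 in Section 2 are tractable for any polynomial number of groups.

**Remark 3** Neither strictness nor the explicit list of masses can simply be omitted.

First, take the sum of the minima of $k=\lfloor\log n/\log\log n\rfloor$ disjoint groups of size $\lceil\log n\rceil$. This capacity is not strict and has depth $k$. Only $q=k\lceil\log n\rceil$ agents matter, and each can be restricted to its $q$ best objects. Guessing the $k$ minima leaves $q^{2k}=n^{O(1)}$ matching problems.

Second, let $\mathcal F$ be the family of $h$-cliques of a graph on $N$, with $h\ge2$, and put $v(S)=|S|+2\max(0,|S|-h)+\mathbf 1_{\mathcal F}(S)$. This capacity is strict and convex. Its depth is at most 2, since $\partial_{ij}v(S)=0$ unless $h-2\le|S|\le h$. If $h$ objects are worth 1 to everyone and the others 0, the optimum is $h+1$ exactly when $\mathcal F\ne\emptyset$. So the problem is NP-hard when this capacity is given by the graph.

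A capacity is *$k$-additive* if its focal sets have at most $k$ members [8]. For this widely used model, the frontier has a simple description and the exponent is determined up to a constant factor.

**Theorem 4** *Fix $k\ge2$, and write $G_v=G(\emptyset,N)$.*

1. *For convex $k$-additive capacities, the guarantees of Theorem 2 can be achieved in time $n^{O(d(v)+1)}$ times a polynomial in the input length and $1/\varepsilon$, without being given a bound on $d(v)$. Under the assumptions of Corollary 1, this exponent is optimal up to a constant factor for $d(v)\le\sqrt n$.*
2. *A class of convex $k$-additive capacities has bounded depth if and only if, for some constant $c$, each graph $G_v$ has a set of at most $c$ vertices whose deletion leaves at most $c\log n$ non-isolated vertices.*

*Proof* Put $L=\lceil\log n\rceil$ and $\nu=2\cdot4^kL(d(v)+1)$. We claim that vertex-disjoint stars of $G_v$, each with at most $L$ leaves, have at most $\nu$ leaves in total.

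Keep each star independently with probability $1/2$. Put each agent outside the kept stars into $A_0$ independently with probability $1/2$. Form a chain from $A_0$ by adding the kept stars one at a time, in a fixed order. Call a leaf *good* if its star is kept and the leaf is adjacent to its center in the interaction graph of that step.

Consider a leaf $i$ of a star $P$ with center $j$. Let $e$ be the set of variables of an inclusion-maximal monomial of the non-zero polynomial $\partial_{ij}v$, so that $|e|\le k-2$. With probability at least $2^{-k}$, the star $P$ is kept and no other star meeting $e$ is kept. Condition on such a choice of stars and on the draws for the agents outside $e$.

Fix the variables outside $e$ according to the set preceding $P$ in the chain. By maximality, the coefficient of $e$ survives, so some setting of the variables of $e$ makes $\partial_{ij}v$ non-zero. The draws for $e\setminus P$ agree with this setting with probability at least $2^{-k}$, and then $i$ is good.

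Hence, in some outcome, at least a fraction $4^{-k}$ of the leaves are good. Merge consecutive steps greedily until each merged step has at least $L$ good leaves. There are at most $d(v)$ merged steps, each with fewer than $2L$ good leaves, and fewer than $L$ good leaves remain. This proves the claim.

Let $Z_0$ be the vertex set of a maximal matching of $G_v$. The claim gives $|Z_0|\le2\nu$. Let each vertex of $Z_0$ in turn take $L$ of its neighbors outside $Z_0$ that are not yet taken, or all of them if fewer remain. Let $X$ be the set of vertices that took $L$ neighbors, and let $Z$ consist of $Z_0$ and all taken vertices. The claim gives $|X|\le\nu/L$ and $|Z|\le3\nu$.

Every neighbor of an agent outside $Z$ lies in $X$. So $Z$ contains all non-isolated vertices of $G_v-X$, which proves the "only if" part of 2. Conversely, under the condition in 2, at most $c$ steps of an $L$-chain add a deleted vertex. Every other step uses up $L$ non-isolated vertices of the remaining graph. Hence $d(v)\le2c$.

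For 1, guess the utilities $u^*_j$ of the agents $j\in X$ in an optimal assignment, in at most $n^{|X|}$ ways. Put $b_j=u_j^*$ on $X$ and $b_j=0$ elsewhere. For $u=u^*$, each $G(B_t,S_t)$ is a subgraph of $G_v-X$, so $I(B_t,S_t)\subseteq Z$. Lemmas 5 and 9 give the algorithm, since $n^{|X|}4^{|Z|}=n^{O(4^k(d(v)+1))}$. Optimality of the exponent follows from Corollary 1. □

## 5 Conclusion

We have answered the question of [13] on polynomial cases of the fair Choquet integral for polynomially bounded classes of strict convex capacities. Under (H), and with unary utilities, the classes solvable in randomized polynomial time are exactly those of bounded depth.

Three questions remain. The first is whether bounded depth permits an exact polynomial algorithm for binary utilities, or a deterministic one; Remark 1 gives both only under a stronger condition. The second is whether the factor $\log(r+2)$ in the exponent of Theorem 2 is necessary when focal sets are large. The third concerns succinct capacities with superpolynomially many masses, such as general weighted OWAs. Theorem 1 applies to the strict convex ones, but Remark 3 shows that depth alone cannot classify all succinct capacities.
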